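\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\cG}{\mathcal G}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\val}{\operatorname{val}}
\newcommand{\verdict}{\textsc{Verdict}}

\begin{document}
\title{\verdict: Byzantine-Robust Decentralized Learning with $\mathrm{poly}(f,\log n)$ Overhead on Every $(2f+1)$-Connected Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Validated decentralized learning avoids the price of Byzantine robustness by letting agents raise an alarm instead of producing a model. We show that this concession is unnecessary on every network where Byzantine agreement is possible. On any known $(2f+1)$-connected graph with $n>3f$ agents, we compute sums deterministically, without cryptography and with guaranteed output, so that $f$ Byzantine agents can do nothing but choose their own legal inputs. Each attempt at a sum sends $O(f^4\log^3n)$ values over a link, and at most $f$ attempts ever fail. Routing the inputs over disjoint paths can require $\Omega(n)$ values. The resulting protocol, \verdict, wraps any learning algorithm. Without an adversary it returns that algorithm's model unchanged. With $b\le f$ attackers and $\delta$-heterogeneous, smooth, $\mu$-strongly convex losses, its squared error has the optimal floor $O(b\delta/(n\mu^2))$ on every such graph. The extra communication does not grow with the length of training. The threshold is sharp: on some $2f$-connected graphs, deterministic detection alone needs $\Omega(n/f^3)$ bits on a link, and any constant number of public random challenges leaves the cost polynomial in $n$. The main tool is a new low-congestion routing theorem for vertex connectivity.
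\end{abstract}

\section{Introduction}
Decentralized learning is attractive because the traffic on a link, per iteration, does not grow with the network. On general graphs, defenses against Byzantine agents give up either this property or accuracy. Robust gossip rules keep traffic local, but they need strong conditions on the graph and their error depends on the topology. With heterogeneous data they are typically biased even when nobody attacks. Routing every gradient over disjoint paths avoids these defects, but one link may then carry the gradients of a constant fraction of the agents.

Bakshi \emph{et al.}~\cite{valid} took it as a premise that robustness must cost performance in adversary-free runs, and proposed \emph{validated} learning instead. The agents train without protection and then either certify the model or raise an alarm. Their protocol \textsc{Valid} adds a communication term quadratic in the number of links, and a single attacker can force the alarm. Two questions remain. Can validation scale to large networks? And must the output really be given up?

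For error-free protocols, both questions are governed by one threshold. If the graph is $(2f+1)$-connected, an attack by $f$ agents can be detected at cost $\mathrm{poly}(f,\log n)$ per link, and when $n>3f$ it can also be corrected at such a cost. At connectivity $2f$, correction is impossible~\cite{dolev}, and we show that detection can have a cost linear in $n$.

The threshold comes from a count. A value can be checked by sending it over $f+1$ disjoint paths. If such paths are expensive, the graph can be split along $f$ vertices and a few edges. Repeated splitting gives pieces with fewer than $2f$ shared vertices on average, whereas each piece needs $2f+1$ boundary vertices. Hence there are few pieces, and cheap paths exist inside them. The same threshold turns detection into correction. Discarding two agents who contradict each other costs at most two units of connectivity and removes at least one attacker.

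\noindent\emph{Outline of the paper:} Section~\ref{sec:prelim} gives the model, Section~\ref{sec:results} the results, and Section~\ref{sec:protocol} the protocol. The appendix contains the remaining algorithmic details and all proofs. We report no experiments.

\noindent\emph{Related work:} Byzantine agreement is possible exactly when $n>3f$ and the graph is $(2f+1)$-connected~\cite{psl,dolev}. Robust gossip methods~\cite{bridge,clipped,gaucher} need more of the graph, although they do not need to know it. The heterogeneity floor that we attain is unavoidable even with a trusted server~\cite{bucketing}. When any two agents can communicate directly, random committees give robust aggregation at polylogarithmic cost~\cite{gambs,giskard}. In sensor networks, Chan \emph{et al.}~\cite{cps} detect every attack other than input substitution, and Haghani \emph{et al.}~\cite{haghani} locate the culprits. Both use cryptography and a trusted base station. Bhaskar \emph{et al.}~\cite{bjt} prove a linear lower bound for one-round protocols in that setting.

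On general graphs, the closest structural result is the packing of connected dominating sets by Censor-Hillel \emph{et al.}~\cite{cgk}. It gives a weighted majority of fault-free trees when the connectivity is of order $f\log n$, and they show that the logarithmic loss in the packing is necessary. The algorithms of~\cite{py,hp,fp} concern adversarial \emph{edges} and round complexity. We know of no earlier unconditional protocol for sums whose traffic per link is sublinear in $n$ on all $(2f+1)$-connected graphs.

We borrow several techniques. These are player elimination~\cite{hmp}, exponential weights for routing~\cite{aspnes}, and region growing for multi-route cuts~\cite{bc}, an area where a factor-two slack in connectivity also appears~\cite{cmvz}. Our broadcast connects terminals to other terminals by disjoint paths, as in~\cite{ck}. The optimization step uses the ideas of Huber~\cite{huber} and Lepski~\cite{lepski}, and the converse is in the spirit of round elimination~\cite{mnsw}.

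\section{Preliminaries}\label{sec:prelim}
\subsection{Learning Problem}
Each of the $n$ agents $v\in\cV$ draws $N$ samples from a distribution $P_v$, and all samples are independent. For a loss $\mathsf L(x,D)$ with $x\in\mathbb R^d$, let $F_v(x)=\mathbb E_{D\sim P_v}\mathsf L(x,D)$, and let $\hat F_v$ be the corresponding empirical average. The target is $x^*=\arg\min_x\sum_vF_v(x)$. All norms are Euclidean.

\subsection{Network, Protocols, and Adversaries}
Agents communicate in synchronous rounds over a simple undirected graph $\cG=(\cV,\cE)$, which they know, as in~\cite{valid}. Connectivity always means vertex connectivity. The \emph{load} of a protocol is the largest total number of bits that honest agents send over one edge. Local computation is not charged.

The adversary is computationally unbounded and sees all data and messages. It may corrupt agents at any time. Let $\cB$ be the set of agents that it ever corrupts, and put $b=|\cB|$ and $\cH=\cV\setminus\cB$. The agents know a bound $f\ge\max\{b,1\}$. A missing or malformed message is read as $\bot$.

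\subsection{Admissible Sums}
Let $(\mathbb A,+)$ be a finite commutative semigroup such that an element of $\mathbb A\cup\{\bot\}$ fits in $\ell\ge\log_2n$ bits. Each agent has an input $z_v$ in a known set $Z\subseteq\mathbb A$ of \emph{legal} inputs. For example, $Z$ may consist of the integer vectors of norm at most $\tau$, added modulo a number large enough to avoid overflow.

\begin{defn}[Admissible sum]
A value is \emph{admissible for} $U\subseteq\cV$ if it equals $\sum_{v\in U}z'_v$, where every $z'_v$ is legal and $z'_v=z_v$ for all honest $v\in U$.
\end{defn}

\subsection{Protocol objectives}
A summation has \emph{guaranteed output} if all honest agents output the same value and this value is admissible for $\cV$. A trusted server could promise no more, since a Byzantine agent can always behave honestly with another legal input. This is the benign attack of~\cite{valid}. In learning, we ask that all honest agents output one model close to $x^*$.

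\subsection{Assumptions}
Assumptions~\ref{as:loss} and~\ref{as:data} are used only in Theorem~\ref{thm:learn}. Their constants are known to the agents.
\begin{assumption}[Agreement is possible]\label{as:graph}
$\cG$ is $(2f+1)$-connected and $n>3f$.
\end{assumption}
\begin{assumption}[Regular loss]\label{as:loss}
Each $\mathsf L(\cdot,D)$ is $\mu$-strongly convex and $\beta$-smooth, and $\|x^*\|\le R$. We write $\kappa=\beta/\mu$.
\end{assumption}
\begin{assumption}[Variance and heterogeneity~\cite{valid}]\label{as:data}
For all $v$, $\mathbb E_{D\sim P_v}\|\nabla\mathsf L(x^*,D)-\nabla F_v(x^*)\|^2\le\sigma^2$. Also $\frac1n\sum_v\|\nabla F_v(x^*)\|^2\le\delta$, where $\delta>0$.
\end{assumption}

\section{Main Results}\label{sec:results}
\begin{theorem}[Summation]\label{thm:sum}
Under Assumption~\ref{as:graph}, a deterministic protocol computes any $J$ successive sums, whose inputs may depend on earlier outputs, with the following properties under every attack.
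\begin{enumerate}
\item[A.] \textbf{Correctness:} Every summation has guaranteed output.
\item[B.] \textbf{Complexity:} The load is $O((J+b)f^4\ell\log^3n)$, and the number of rounds is $O((J+b)fn\log^2n)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Thus any federated algorithm whose server only adds up legal inputs and publishes the result runs on $\cG$ with its guarantees intact. This includes clipped gradient methods for non-convex losses. When $n>2f$, Assumption~\ref{as:graph} is necessary at any load, because the majority in an admissible sum of bits solves Byzantine agreement.
\end{remark}

Let $\Pi_0$ be any learning protocol with a fixed budget of rounds and load. Suppose that, when $\cB=\emptyset$, it gives a designated agent a model $\hat x$ with $\|\hat x-x^*\|\le\epsilon$ with probability at least $1-\gamma$. A \emph{word} consists of enough bits for one coordinate of $\hat x$, plus $\Theta(\log(nd(2+(\mu R+\beta\epsilon)/\sqrt\delta)))$ bits.

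\begin{theorem}[The \verdict{} protocol]\label{thm:learn}
Under Assumptions~\ref{as:graph}--\ref{as:data}, there is a protocol in which all honest agents always output a common model $x$, with the following properties.
\begin{enumerate}
\item[A.] \textbf{No penalty:} If $\cB=\emptyset$, then with probability at least $1-2\gamma$ we have $x=\hat x$, and the load exceeds that of $\Pi_0$ by $O(f^4d\log^3n)$ words.
\item[B.] \textbf{Robustness:} With probability at least $1-\gamma$ over the samples, under every attack with $1\le b\le f$,
\[
\|x-x^*\|^2=O\Big(\frac{b\delta}{n\mu^2}+\frac{b\sigma^2}{\gamma nN\mu^2}+\kappa^2\epsilon^2\Big).
\]
\item[C.] \textbf{Communication:} In every execution, the load exceeds the budget of $\Pi_0$ by $O((J+b)f^4d\log^3n)$ words, where $J=O(\kappa\log n\,\log(n+\mu R/\sqrt\delta))$.
\end{enumerate}
\end{theorem}

\begin{remark}
If $\Pi_0$ consists of $T$ steps of decentralized stochastic gradient descent, as in~\cite{valid}, then $N\ge T$, $\epsilon^2=O(1/T)$ for fixed $\gamma$, and its load is $\Theta(dT)$ words. Robustness then multiplies the load by $1+o(1)$ as $T\to\infty$, and the squared error is $O(b\delta/(n\mu^2))+O(1/T)$. The first term is optimal even if alarms are allowed. Take $\mathsf L=\frac\mu2(x-D)^2$ and honest data $0$. Let $b$ agents with data $-a$ act as if they had data $a$, where $\mu^2a^2b=n\delta$. Both instances are $\delta$-heterogeneous, and their minimizers are $2\sqrt{b\delta/(n\mu^2)}$ apart.
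\end{remark}

For $L\ge4$, let $\cG_{f,L}$ be a ring of $L$ layers of $f$ agents each, with consecutive layers completely joined. Deleting fewer than $2f$ vertices empties at most one layer, so this graph is $2f$-connected. In particular, the honest agents stay connected, as validated learning requires. A protocol uses \emph{$r$ challenges} if its only randomness consists of $r$ independent finite strings, revealed to everyone for free at $r$ fixed times. Deterministic protocols have $r=0$.

\begin{theorem}[Sharpness of the threshold]\label{thm:lower}
Let $0<\epsilon\le1/10$, and let the $n=fL$ agents of $\cG_{f,L}$ have inputs in $\{-1,0,1\}$ with mean $\bar z$. Suppose that a protocol with $r$ challenges satisfies each of the following with probability at least $7/8$, for all inputs and attacks.
\begin{enumerate}
\item[a)] If $\cB=\emptyset$, every agent outputs a number within $\epsilon$ of $\bar z$.
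\item[b)] If $b\le f$, every honest agent raises an alarm or outputs a number within $\epsilon$ of $\bar z$.
\end{enumerate}
If the transcript on each edge, including timing, takes at most $2^c$ values over adversary-free executions, then
\[
c=\Omega\Big(\frac{\min\{n/f,\,1/\epsilon\}^{1/(r+1)}}{(r+1)f^2}\Big).
\]
\end{theorem}

\begin{remark}
For a protocol with a fixed schedule of message lengths, $c$ is at most the load. Theorem~\ref{thm:sum} attains $\epsilon=2f/n$ with $O(f^5\log^4n)$ bits and no alarms. With one unit less of connectivity, deterministic protocols need $\Omega(n/f^3)$ bits even with alarms. Averaging is the learning problem with $\mathsf L=\frac12(x-D)^2$, $\delta=1$ and $\sigma=0$. So, for fixed $f$ and $r$, validated learning with squared error $O(f\delta/n)$ needs $\Omega(n^{1/(2r+2)})$ bits on $\cG_{f,L}$.
\end{remark}

\begin{remark}[Limitations]
We do not claim that the factor $f^4\log^3n$ or the number of rounds is optimal. The load is sublinear in $n$ only when $f$ is below a small power of $n$. Theorem~\ref{thm:lower} says nothing when $r$ is of order $\log n$, and it does not cover secret coins or cryptography.
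\end{remark}

\section{The \verdict{} Protocol}\label{sec:protocol}
\subsection{Primitives}
\subsubsection{Committee trees}
Put $k=2f+1$. For each vertex $u$, fix a set $\Gamma(u)$ of $k$ neighbors of $u$. A \emph{channel} from a set $S$ to a vertex $x$ is a list of $f+1$ paths from $S$ to $x$ such that no vertex other than $x$ lies on two of them. Paths of length zero are allowed. The paths of a channel are edge-disjoint, and if $x$ is honest then one of them is entirely honest.

\begin{defn}[Committee tree]
A committee tree is a rooted binary tree whose leaves are the vertices of the graph. Each internal node $a$ has a first child $a'$ and a second child $a''$. The \emph{committee} of a leaf $u$ is $\Gamma_u=\Gamma(u)$, and that of an internal node is $\Gamma_a=\Gamma_{a'}$. For every internal node $a$ and every $x\in\Gamma_a$, the tree specifies a channel from $\Gamma_{a''}$ to $x$. Its \emph{congestion} is the largest number of channel paths through one edge.
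\end{defn}

The following theorem is the core of the paper.

\begin{theorem}[Routing]\label{thm:tree}
Let $f\ge0$ and $k=2f+1$. Every $k$-connected graph on $n$ vertices has a committee tree of depth $O(\log n)$ and congestion $O(k^4\log^3n)$.
\end{theorem}

\subsubsection{The council}
Fix a set $\cC$ of $3f+1$ agents, called the council. Its honest members will always have the same view of the execution, so they can act as one coordinator.

\begin{lemma}[Announcements]\label{lem:broadcast}
Under Assumption~\ref{as:graph}, a $\lambda$-bit message held by all honest members of $\cC$ can be delivered to all honest agents deterministically, with load $O(f\lambda\log^2n)$ and in $O(n\log n)$ rounds.
\end{lemma}

Any two honest agents can communicate reliably by taking the majority over $2f+1$ internally disjoint paths~\cite{dolev}. Each bit sent in this way adds at most one bit to any edge. Over such links, $3f+1$ agents can reach deterministic Byzantine agreement on a bit with $O(f^3)$ bits in $O(f)$ exchanges~\cite{bgp}. That is, the honest ones decide on the same bit, which is their common input if they have one.

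To \emph{query} an agent $v$, the council announces $v$ together with a question of $O(\log n)$ bits. Agent $v$ sends its answer to every member, and the members agree on it bit by bit. They obtain a common answer, which is the true one if $v$ is honest. A query with a $\lambda$-bit answer has load $O(f^3\lambda+f\log^3n)$ and takes $O(n(f+\log n))$ rounds.

\subsection{Summation}
The protocol maintains a count $j$ of failed attempts and a set of at most $2j$ \emph{eliminated} agents. Both persist from one sum to the next, and initially $j=0$. The other agents are \emph{active}. They induce a $(2(f-j)+1)$-connected graph. All agents compute the same committee tree of that graph, using Theorem~\ref{thm:tree} with $f-j$ in place of $f$. Announcements and queries always use the whole of $\cG$. An \emph{attempt} has four steps.
\begin{enumerate}
\item Each active $u$ sends $z_u$ to $\Gamma_u$. A member $x$ sets $\val(x,u)$ to the message that it receives if this is legal, and to a fixed legal default otherwise.
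\item The internal nodes $a$ are processed from the leaves upward. Each $y\in\Gamma_{a''}$ sends $\val(y,a'')$ along the channel paths of $a$ that start at $y$. If all copies received by $x\in\Gamma_a$ equal one value $c$, then $x$ sets $\val(x,a)=\val(x,a')+c$. Otherwise it sets $\val(x,a)=\bot$. Any sum involving $\bot$ is $\bot$.
\item The council queries all members of the root committee. If they report the same value, other than $\bot$, the attempt \emph{succeeds}. The council queries the eliminated agents for their inputs, replaces illegal answers by the default, adds them to this value, and announces the total.
\item Otherwise the attempt \emph{fails}. The council runs \textsc{Trace} (Appendix~\ref{app:alg}), which accuses one or two active agents. It announces their elimination, $j$ increases by one, and a new attempt begins.
\end{enumerate}

\subsection{Learning, validation and recovery phases}
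In the \emph{learning phase}, the agents run $\Pi_0$ without protection, and honest agents never exceed its budget. In the \emph{validation phase}, the council queries the designated agent for $\hat x$ and announces it. One summation then carries out the optimality and heterogeneity checks of~\cite{valid} at $\hat x$. If both pass, the agents output $\hat x$. Otherwise, in the \emph{recovery phase}, they run gradient descent on Lipschitz envelopes of their losses, using one summation per step.

\appendices
\section{Algorithmic description of \verdict}\label{app:alg}
\subsection{The \textsc{Trace} procedure}
A tree node $a$ is \emph{disputed} if one member of $\Gamma_a$ has reported the value $\bot$ for $a$, or if two members have reported different values. These one or two members are the \emph{witnesses}. After a failed attempt the root is disputed. At a disputed node $a$, the council acts as follows. It stops as soon as it makes an accusation.
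\begin{enumerate}
\item Query each witness $x$ for the data from which it computed its value. At a leaf, this is the message that it received. At an internal node, it is $\val(x,a')$ and the copies that it received. If the data do not yield the reported value, accuse $x$.
\item If $a$ is a leaf $u$, then no data yield $\bot$, so two witnesses have reported different messages from $u$. Query $u$ for $z_u$. Accuse $u$ and a witness whose report differs from the answer.
\item If the values reported for $a'$ include $\bot$ or differ, then $a'$ is disputed. Continue there.
\item Otherwise the reported copies, taken over all witnesses, include $\bot$ or two different values. (If not, the witnesses would have one common value other than $\bot$.) Take the one or two paths that carried these copies. Query each distinct starting vertex once for its value at $a''$. If the reports at the two ends of each chosen path match, then $a''$ is disputed. Continue there.
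\item Otherwise the reports at the two ends of some path differ. If the path has length zero, accuse its vertex. If not, query a middle vertex for the value that it relayed on this path, and keep a half whose ends disagree. Repeat until two adjacent vertices disagree, and accuse both.
\end{enumerate}

\subsection{Validation phase}
Set
\[
\rho^2=\frac{2\sigma^2}{\gamma nN},\qquad \Delta=2\delta+2n\rho^2,\qquad \nu=\frac{\sqrt\Delta}{n},\qquad g_{\max}=\sqrt n\,(\sqrt\Delta+\beta\epsilon).
\]
Before a vector is submitted, its coordinates are rounded toward zero to multiples of $\nu/\sqrt d$. This moves it by at most $\nu$ and does not increase its norm.

The legal inputs are the pairs $(g,\|g\|^2)$ with $g$ on this grid and $\|g\|\le2g_{\max}$. Agent $v$ takes $g$ to be the rounding of $\nabla\hat F_v(\hat x)$. If its norm exceeds $g_{\max}$, the agent uses instead a fixed grid vector with norm in $(g_{\max},2g_{\max}]$. Given the sum $(S,Q)$, the model $\hat x$ is accepted if
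\begin{equation}\label{eq:test}
\|S\|\le n(\rho+\beta\epsilon+\nu)\quad\text{and}\quad Q\le g_{\max}^2 .
\end{equation}

\subsection{Recovery phase}
Let $G_v^\tau$ be the gradient of the envelope $x\mapsto\min_y\{\hat F_v(y)+\tau\|x-y\|\}$. The thresholds are $\tau=100\sqrt\Delta\,2^i$ for $i=0,1,\dots$, up to the first one that is at least $\max\{\mu R,100\sqrt{n\Delta}\}$. Start from $x=0$ and go through the thresholds in decreasing order. For each one, repeat the update
\[
x\leftarrow x-\eta S/n,\qquad \eta=1/(4\beta),
\]
$\lceil200\kappa\ln(40n)\rceil$ times. Here $S$ is the sum of the rounded vectors $G_v^\tau(x)$, and the legal inputs are the grid vectors of norm at most $\tau$. Let $x_\tau$ be the last iterate for threshold $\tau$, and put $\mathrm{rad}(\tau)=(10^5\Delta/\tau+5\rho)/\mu$. Output $x_{\hat\tau}$, where $\hat\tau$ is the largest threshold such that
\begin{equation}\label{eq:lepski}
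\|x_{\hat\tau}-x_\tau\|\le2\,\mathrm{rad}(\tau)\quad\text{for all thresholds }\tau\le\hat\tau .
\end{equation}

\section{Proof of Theorem~\ref{thm:tree}}
Give the edges positive weights $w$ with total $W$. The \emph{cost} of a list of paths is the sum of their weights. A \emph{linkage} between vertex sets $S$ and $S'$ is a set of $f+1$ vertex-disjoint paths from $S$ to $S'$. We first show that a subgraph without a cheap linkage can be split.

\begin{lemma}[Splitting]\label{lem:split}
Let $\lambda>0$ and $C=4k\ln(1+\lambda W)/\lambda$. Suppose that a subgraph contains no linkage of cost at most $C$ between two sets $S,S'$ of its vertices. Then its vertex set is a union $A\cup A'$ with $S\subseteq A$, $S'\subseteq A'$ and $|A\cap A'|\le f$, and its edges can be partitioned into a set $E_A$ inside $A$, a set $E_{A'}$ inside $A'$, and a set $Y$ with
\[
|Y|\le\lambda\big(\min\{w(E_A),w(E_{A'})\}+w(Y)\big).
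\]
\end{lemma}
\begin{proof}
A cheapest linkage is a minimum-cost flow of value $f+1$ with unit vertex capacities. By integrality, this linear program is infeasible or has value greater than $C$. In either case, duality gives a number $h$ and vertex prices $y_v\ge0$ such that
\begin{equation}\label{eq:dual}
(f+1)h-\sum_vy_v>C,\qquad w(\pi)+\sum_{v\in\pi}y_v\ge h\quad\text{for every path $\pi$ from $S$ to $S'$.}
\end{equation}
Let $\phi(v)$ be the minimum of $w(\pi)+\sum_{u\in\pi,\,u\ne v}y_u$ over paths $\pi$ from $S$ to $v$, or $\infty$ if there is none. For $\theta\in[0,h)$, put
\[
A(\theta)=\{v:\phi(v)\le\theta\},\qquad A'(\theta)=\{v:\phi(v)+y_v>\theta\}.
\]
These sets cover all vertices and contain $S$ and $S'$, respectively. A vertex $v$ lies in both for a set of $\theta$ of measure at most $y_v$. Let $\Theta$ be the set of $\theta$ with $|A\cap A'|\le f$. By~\eqref{eq:dual},
\[
(f+1)|\Theta|\ge\int_0^h\big(f+1-|A(\theta)\cap A'(\theta)|\big)\,d\theta>C,
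\]
so $|\Theta|>C/k$.

Let $Y(\theta)$ consist of the edges between $A\setminus A'$ and $A'\setminus A$. Every other edge lies inside $A$ or $A'$. Assign it to $E_A$ or $E_{A'}$ accordingly, breaking ties arbitrarily. An edge $uv$ with $\phi(u)\le\phi(v)$ belongs to $Y(\theta)$ only if $\phi(u)+y_u\le\theta<\phi(v)$, and this interval has length at most $w(uv)$. Define
\[
\Lambda(\theta)=\int_0^\theta|Y(s)|\,ds,\qquad \bar\Lambda(\theta)=\int_\theta^h|Y(s)|\,ds .
\]
Then $\Lambda+\bar\Lambda\le W$. An edge that belongs to $Y(s)$ for some $s\le\theta$ has an end outside $A'(\theta)$. Hence $\Lambda\le w(E_A)+w(Y)$, and in the same way $\bar\Lambda\le w(E_{A'})+w(Y)$. It therefore suffices to find $\theta\in\Theta$ with $|Y|\le\lambda\min\{\Lambda,\bar\Lambda\}$.

Suppose that there is none. On $\Theta$, the integer $|Y|$ is then positive, so $|Y|\ge\frac12(1+\lambda\min\{\Lambda,\bar\Lambda\})$. The function $\psi=\ln(1+\lambda\Lambda)-\ln(1+\lambda\bar\Lambda)$ is nondecreasing. Almost everywhere on $\Theta$, its derivative is
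\[
\frac{\lambda|Y|}{1+\lambda\Lambda}+\frac{\lambda|Y|}{1+\lambda\bar\Lambda}\ge\frac\lambda2 .
\]
Thus $\psi(h)-\psi(0)>\lambda C/(2k)=2\ln(1+\lambda W)$, which contradicts $\Lambda+\bar\Lambda\le W$.
\end{proof}

\begin{lemma}[A cheap pair]\label{lem:pair}
Let $\alpha=40k^4(2+\log_2n)\ln(1+n)$. Any set $U$ of $m\ge2$ vertices contains distinct $u,u'$ for which there are channels from $\Gamma(u)$ to all $x\in\Gamma(u')$ of total cost at most $\alpha W/m$.
\end{lemma}
\begin{proof}
A linkage between $\Gamma(u)$ and a set of neighbors of $x$ gives a channel to $x$: stop a path at $x$ if it contains $x$, and extend every other path by one edge. By Menger's theorem, such a linkage exists for the set $\Gamma(x)$. Since a channel costs at most $W$, any pair can be served at cost $kW$.

Put $M=m/(5k^2)$, and define $\lambda$ by $\lambda W(2+\log_2n)=M$. If $\lambda W<1$, then $kW\le\alpha W/m$ and we are done. So assume that $\lambda W\ge1$, and take $C$ from Lemma~\ref{lem:split}.

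\emph{Pieces.} We maintain a family of subgraphs, called \emph{pieces}, and a set $Y^*$ of deleted edges. The pieces cover $\cV$, and every edge outside $Y^*$ belongs to exactly one of them. Initially $Y^*$ consists of the edges heavier than $C/k$, and the rest of the graph is the only piece. A \emph{split} applies Lemma~\ref{lem:split} to a piece and to two $k$-element sets that have no linkage of cost at most $C$ in it. The piece is replaced by $(A,E_A)$ and $(A',E_{A'})$, and $Y$ is added to $Y^*$.

Consider the state after any sequence of splits, with $q$ pieces. Write $|P|$ for the number of vertices of a piece $P$. Every piece has $|P|\ge k$. Since $|A\cap A'|\le f<k$, both new pieces in a split have fewer vertices than the old one. Moreover,
\begin{equation}\label{eq:overlap}
\sum_P|P|\le n+f(q-1).
\end{equation}
It follows that $q\le n$.

\emph{Few edges are deleted.} Initially $|Y^*|\le kW/C\le\lambda W$. Now add up the bounds of Lemma~\ref{lem:split} over all splits. The terms $w(Y)$ contribute at most $W$. Bound each minimum by the weight of the side that has since been divided into fewer pieces. An edge is charged in this way at most $\log_2q$ times. Hence
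\[
|Y^*|\le\lambda W(2+\log_2n)=M.
\]

\emph{There are few pieces.} Let $\partial P$ be the set of vertices of $P$ that lie in another piece or touch an edge of $Y^*$. A vertex that lies in $t\ge2$ pieces is counted $t\le2(t-1)$ times in $\sum_P|\partial P|$. So~\eqref{eq:overlap} gives
\begin{equation}\label{eq:boundary}
\sum_P|\partial P|\le2f(q-1)+2M .
\end{equation}
If $q\ge2$, then $|\partial P|\ge2f+1$ for every piece. Indeed, either $\partial P$ contains all vertices of $P$, or it separates the remaining ones from the nonempty set $\cV\setminus P$ in the original $k$-connected graph. Comparing with~\eqref{eq:boundary}, we get $q\le2M$. This also holds when $q=1$, because $M\ge1$. Substituting in~\eqref{eq:boundary} gives $\sum_P|\partial P|\le2kM$.

\emph{Most vertices lie deep inside a piece.} Call a vertex \emph{rich in $P$} if its degree in $P$ is at least $k$. A vertex of $P\setminus\partial P$ has all its edges in $P$, so it is rich. Call $u$ \emph{deep in $P$} if $u\in P\setminus\partial P$ and all its neighbors are rich in $P$. A vertex of $P$ that is not rich lies in $\partial P$ and has at most $k-1$ neighbors in $P$. Hence at most $k\sum_P|\partial P|\le2k^2M=2m/5$ vertices are deep in no piece. Since $q\le2M<3m/5$, two vertices $u,u'\in U$ are deep in the same piece $P$.

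\emph{Conclusion.} For each $x\in\Gamma(u')$, choose $k$ neighbors of $x$ in $P$. Look in $P$ for a linkage of cost at most $C$ between $\Gamma(u)$ and these neighbors. If one of these linkages does not exist, split $P$ and choose $u,u'$ again. Since $q\le n$ at all times, eventually all $k$ linkages exist. Edges of $P$ weigh at most $C/k$, so each resulting channel costs at most $2C$. As $\lambda W\le n$, the total cost is at most
\[
2kC=8k^2\ln(1+\lambda W)/\lambda\le\alpha W/m.\qedhere
\]
\end{proof}

We now build the tree in stages, starting from $n$ one-leaf trees. Label each current tree by the leaf whose committee its root has. These labels are distinct. A stage that starts with $m_0\ge2$ trees merges $\lceil m_0/4\rceil$ disjoint pairs, one after another. There are $O(\log n)$ stages, which bounds the depth.

Before each merge, set $w(e)=(1+1/k)^{c(e)}$, where $c(e)$ counts the paths chosen so far through $e$. Apply Lemma~\ref{lem:pair} to the labels of the $m$ trees not yet used in this stage. Here $m>m_0/2$, so $m\ge2$. Join the two trees, with that of $u'$ as the first child, and use the channels of the lemma.

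An edge gains $i\le k$ paths in a merge, and $(1+1/k)^i-1\le2i/k$. So the merge multiplies $W$ by at most $1+2\alpha/(km)$. Within a stage, $\sum1/m\le2\lceil m_0/4\rceil/m_0\le1$, so the stage multiplies $W$ by at most $e^{2\alpha/k}$. At the end, every edge satisfies $(1+1/k)^{c(e)}\le n^2e^{O(\alpha\log n)/k}$. Hence $c(e)=O(\alpha\log n)=O(k^4\log^3n)$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:sum}}
\begin{proof}[Proof of Lemma~\ref{lem:broadcast}]
By Menger's theorem, each $v\notin\cC$ has $k$ paths to $\cC$ that share only $v$ and meet $\cC$ only at their last vertices. Fix these paths. Let $S\subseteq\cV\setminus\cC$ be nonempty, and consider the $k|S|$ paths of its members. Given $X\subseteq\cV\setminus\cC$, call a vertex $u\notin\cC$ of such a path $\pi$ \emph{exposed on $\pi$} if neither $u$ nor any earlier vertex of $\pi$ is in $X$. Let $t=\lceil3\log_2n\rceil$. We claim that some $X$ with $|X|\le|S|/2$ leaves each vertex exposed on at most $4kt$ paths.

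Put $s=\lfloor|S|/(2t)\rfloor$. Given any distribution on $\cV\setminus\cC$, let $X$ consist of $s$ independent draws, and let $u$ be one more draw. For a fixed path, at most one of the $s+1$ draws is exposed with respect to the other $s$. By symmetry, the expected number of paths on which $u$ is exposed is at most $k|S|/(s+1)\le2kt$. By the minimax theorem, there is a random set of size at most $s$ under which \emph{every} vertex is exposed on at most $2kt$ paths in expectation.

For each $u$, at most $4kt$ pairs $(\pi,u)$ then have exposure probability greater than $1/2$. There are fewer than $n^3$ pairs in all. So, with positive probability, the union of $t$ independent copies of the random set leaves none of the other pairs exposed. This proves the claim.

Let $S_0=\cV\setminus\cC$, and let $S_{i+1}$ be the set $X$ obtained for $S_i$. The sequence reaches $\emptyset$ after $O(\log n)$ steps, and it is fixed in advance. We deliver the message in the reverse order. Suppose that the honest agents of $S_{i+1}\cup\cC$ hold it. For each $v\in S_i\setminus S_{i+1}$, cut each path of $v$ at its first vertex in $S_{i+1}\cup\cC$, and let that vertex send the message back along the path. If $v$ is honest, at most $f$ of its $2f+1$ paths contain a Byzantine agent, so the majority is correct. Every edge of a cut path has an end that is exposed on that path. Thus an edge carries at most $8kt$ copies in each step, and a step takes at most $n$ rounds.
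\end{proof}

\emph{Failed attempts.} \textsc{Trace} descends the tree until it makes an accusation, and then stops. It uses $O(1)$ queries per level and $O(\log n)$ queries for the bisection, so $O(\log n)$ in total. A single accused agent has contradicted itself or the computation rule. Two accused agents disagree about a message that one sent directly to the other. In both cases some accused agent is Byzantine. Hence at most $b$ attempts fail, and after $j$ failures at most $f-j$ active agents are Byzantine.

\emph{Successful attempts.} We claim that if $x\in\Gamma_a$ is honest and $\val(x,a)\ne\bot$, then $\val(x,a)$ is admissible for the set of leaves below $a$. This is clear at a leaf. At an internal node, one of the $f-j+1$ paths of the channel to $x$ is entirely honest. So the common copy $c$ equals $\val(y,a'')\ne\bot$ for an honest $y$. By induction, $\val(x,a')$ and $c$ are admissible for the two disjoint sets of leaves, and the claim follows.

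The root committee has $2(f-j)+1$ members, so one of them is honest. A unanimous report is therefore admissible for the active agents. Eliminated honest agents answer with their true inputs, so the announced total is admissible for $\cV$. By Lemma~\ref{lem:broadcast}, all honest agents output it.

\emph{Complexity.} All decisions are announced, so honest agents send only according to a common schedule. By Theorem~\ref{thm:tree}, Steps 1 and 2 have load $O(f^4\ell\log^3n)$ and take $O(n\log n)$ rounds. Step 3 uses $O(f)$ queries with $\ell$-bit answers, in two parallel batches, and one announcement. Step 4 uses $O(\log n)$ queries with $O(f\ell)$-bit answers, and one announcement. Since $\ell\ge\log_2n$, an attempt has load $O(f^4\ell\log^3n)$ and takes $O(fn\log^2n)$ rounds. There are at most $J+b$ attempts.\hfill$\square$

\section{Proof of Theorem~\ref{thm:learn}}
All honest agents receive the same $\hat x$ and the same sums, so they output the same model. Each sum has $O(d)$ words, and there are $O(\log(n+\mu R/\sqrt\delta))$ thresholds. Part~C thus follows from Theorem~\ref{thm:sum}.

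Let $g_v=\nabla\hat F_v(x^*)$. Apply Markov's inequality to the squared norm of the average of the vectors $g_v-\nabla F_v(x^*)$, and to the average of their squared norms. With probability at least $1-\gamma$, we obtain
\begin{equation}\label{eq:event}
\Big\|\frac1n\sum_vg_v\Big\|\le\rho,\qquad \frac1n\sum_v\|g_v\|^2\le\Delta .
\end{equation}
We assume~\eqref{eq:event} from now on.

\subsection{No Byzantine agents}
If $\|\hat x-x^*\|\le\epsilon$, then $\|\nabla\hat F_v(\hat x)-g_v\|\le\beta\epsilon$ for all $v$. By~\eqref{eq:event} and the triangle inequality, both checks in~\eqref{eq:test} pass. This proves Part~A.

\subsection{Byzantine agents present}
Let $b\ge1$. For Part~B, it suffices to show that the output satisfies
\begin{equation}\label{eq:goal}
\mu\|x-x^*\|=O\big(\sqrt{b\Delta/n}+\rho+\beta\epsilon\big).
\end{equation}

\emph{The model is accepted.} Then every honest agent submitted its rounded gradient. By admissibility and the Cauchy--Schwarz inequality,
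\[
\Big\|\sum_{v\in\cH}\nabla\hat F_v(\hat x)\Big\|\le n(\rho+\beta\epsilon+2\nu)+\sqrt b\,g_{\max},\qquad
\Big\|\sum_{v\in\cH}g_v\Big\|\le n\rho+\sqrt{bn\Delta}.
\]
Since $\sum_{v\in\cH}\hat F_v$ is $(2n\mu/3)$-strongly convex, \eqref{eq:goal} follows.

\emph{The model is rejected.} Fix a threshold $\tau$ and write $G_v=G_v^\tau$. The envelope is convex and $\beta$-smooth, because its conjugate is the $(1/\beta)$-strongly convex conjugate of $\hat F_v$ restricted to the ball of radius $\tau$. If $y$ attains the minimum in its definition, then $G_v(x)=\nabla\hat F_v(y)$. When $\|\nabla\hat F_v(x)\|\le\tau$, we have $y=x$. Otherwise $G_v(x)=\tau(x-y)/\|x-y\|$.

Let $x$ be the current iterate, and put $t=\|x-x^*\|$ and $p=\min\{0.9\tau,\,0.4\mu t\}$. Since $\tau\ge100\sqrt\Delta$, at most $n/100$ agents have $\|g_v\|>\tau/10$. So at least $0.65n$ honest agents have $\|g_v\|\le\tau/10$. For such an agent, $G_v(x^*)=g_v$. Writing $a=\|y-x^*\|$ and $x-x^*=(y-x^*)+(x-y)$, we get
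\[
\langle G_v(x)-G_v(x^*),x-x^*\rangle\ge\mu a^2+0.9\tau\|x-y\|\ge\mu a^2+p(t-a)\ge pt-\frac{p^2}{4\mu}\ge0.9pt .
\]
For the other honest agents, the inner product is nonnegative by convexity. Let $V=\frac1n\sum_{v\in\cH}(G_v(x)-G_v(x^*))$ and $I=\langle V,x-x^*\rangle$. Then $I\ge0.585pt$, and $\|V\|^2\le\beta I$ by co-coercivity. Hence $\|x-x^*-\eta V\|^2\le t^2-\frac74\eta I\le t^2-\eta pt$, which gives
\begin{equation}\label{eq:drift}
\|x-x^*-\eta V\|\le t-\eta\min\{0.45\tau,\,0.2\mu t\}.
\end{equation}

Next, $\|G_v(x^*)\|\le\|g_v\|$ and $\|G_v(x^*)-g_v\|\le2\|g_v\|^2/\tau$ for every $v$. By~\eqref{eq:event}, the vector $\frac1n\sum_{v\in\cH}G_v(x^*)$ therefore has norm at most $\rho+2\Delta/\tau+\sqrt{b\Delta/n}$. The sum $S$ is admissible, so
\[
\|S/n-V\|\le\xi:=\frac{b\tau}{n}+\nu+\rho+\frac{2\Delta}{\tau}+\sqrt{\frac{b\Delta}{n}}\le0.37\tau .
\]
The last step uses $b<n/3$ and $\nu,\rho\le\sqrt\Delta\le\tau/100$.

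Put $t_*=5\xi/\mu\le1.85\tau/\mu$. By~\eqref{eq:drift}, the next distance $t'$ satisfies $t'\le t-0.08\eta\tau$ or $t'-t_*\le(1-0.2\eta\mu)(t-t_*)$. If $t\le4\tau/\mu$, either inequality implies
\[
(t'-t_*)_+\le\Big(1-\frac1{200\kappa}\Big)(t-t_*)_+ .
\]
So a run that starts with $t\le4\tau/\mu$ ends with
\[
\|x_\tau-x^*\|\le\frac{5\xi}{\mu}+\frac{\tau}{10n\mu}\le\frac{2\tau}{\mu}.
\]
This is the starting condition for the next threshold $\tau/2$. It holds for the largest threshold because $\|x^*\|\le R$.

Let $\tau_b=100\sqrt{n\Delta/b}$. For $\tau\le\tau_b$, we have $\tau/n\le b\tau/n\le10^4\Delta/\tau$ and $\nu\le\sqrt{b\Delta/n}\le100\Delta/\tau$. Hence $\|x_\tau-x^*\|\le\mathrm{rad}(\tau)$ for these thresholds. Let $\tau_0$ be the largest of them, so that $\tau_0>\tau_b/2$. Since $\mathrm{rad}$ is decreasing, $\tau_0$ satisfies~\eqref{eq:lepski}. Therefore $\hat\tau\ge\tau_0$ and $\|x_{\hat\tau}-x^*\|\le3\,\mathrm{rad}(\tau_0)$, which gives~\eqref{eq:goal}.\hfill$\square$

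\section{Proof of Theorem~\ref{thm:lower}}
A \emph{cut} is the set of $f^2$ edges between two consecutive layers. The challenges $\Xi_1,\dots,\Xi_r$ divide time into phases $0,\dots,r$. In an adversary-free execution, let $T_j(e)$ be the transcript on cut $e$ through phase $j$. We take $\Xi_0$ and $T_{-1}$ to be empty. Induction on rounds gives the following \emph{locality} property. For any arc of the ring, $T_j$ on the cuts inside the arc is determined by the inputs on the arc, by $\Xi_{\le j}$, and by $T_j$ on its two end cuts.

\emph{Inputs.} Let $q=\lfloor\epsilon L\rfloor+1$, so that $2q+1\le L$. Let $a$ be the largest integer such that $m=a^{r+1}\le L/(2q+1)$. Then $a=\Omega(\min\{L,1/\epsilon\}^{1/(r+1)})$. Open the ring at a cut $e_0$, and divide it from left to right into $m$ cells of $2q+1$ layers. Append any remaining layers to the last cell, with input $0$. Draw independent uniform signs $s_1,\dots,s_m$. In cell $i$, the first $q$ layers have input $s_i$, the next layer has input $0$, and the following $q$ layers have input $-s_i$. The mean is $0$. Call the adversary-free execution on these inputs the \emph{reference} execution.

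Fix a cell $i$. Let $\{i\}=I_0\subseteq I_1\subseteq\dots\subseteq I_{r+1}=\{1,\dots,m\}$, where $I_j$ is the block containing $i$ in the partition into blocks of $a^j$ consecutive cells. Let $\cB$ be layer $q+1$ of cell $i$, and put $O=(s_{i+1},\dots,s_m)$. For $0\le j\le r$, let $X_j$ consist of $T_j$ on $e_0$ and on the two end cuts of $I_{j+1}$. Let $Q_j$ be $T_j$ on the cut just to the right of $\cB$. Write $\mathsf P$ for the law of
\[
(O,\ s_i,\ \Xi_0,X_0,Q_0,\ \dots,\ \Xi_r,X_r,Q_r).
\]

\emph{The attack.} Draw a fresh sign $s_i'$. The true inputs are the reference inputs, except that the $q$ layers just to the right of $\cB$ have input $-s_i'$. Toward the left, $\cB$ sends its messages from the reference execution. At the start of phase $j$, it computes $X_j$ from the reference execution. It then samples $Q'_j$ from the conditional law of $Q_j$ under $\mathsf P$ given the earlier entries, with $s'_i$ and $Q'_{<j}$ in place of $s_i$ and $Q_{<j}$. If this law is undefined, it chooses $Q'_j$ to be a fixed default. Toward the right, it sends the messages prescribed by $Q'_j$. Let $\mathsf P'$ be the law of the resulting sequence.

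Suppose that this sequence lies in the support of $\mathsf P$. Then some adversary-free execution with the same challenges has the true inputs to the right of $\cB$, the transcript $Q'_r$ next to $\cB$, and the reference transcript on $e_0$. By induction on rounds, the agents to the right of $\cB$ behave as in that execution, and those to the left behave as in the reference execution.

With probability $1/2$ we have $s_i'=-s_i$, and then $|\bar z|=2q/L>2\epsilon$. With probability at least $7/8$, the reference outputs are within $\epsilon$ of $0$. So condition b) fails with probability at least $3/8-d_{\rm TV}(\mathsf P,\mathsf P')$. It follows that $d_{\rm TV}(\mathsf P,\mathsf P')\ge1/4$. By Pinsker's inequality, with information measured in nats,
\begin{equation}\label{eq:pinsker}
D(\mathsf P\|\mathsf P')\ge1/8\qquad\text{for every cell }i .
\end{equation}

\emph{The information bound.} The conditional law of each entry given the earlier ones is the same under $\mathsf P$ and $\mathsf P'$, except for the entries $X_j$. In the attack, $(s_i',Q'_{<j})$ is generated from $(O,X_{<j},\Xi_{<j})$ and independent randomness. So under $\mathsf P'$, the conditional law of $X_j$ is $\mathsf P(X_j\mid O,X_{<j},\Xi_{\le j})$. The chain rule gives
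\[
D(\mathsf P\|\mathsf P')=\sum_{j=0}^rI(X_j;s_i,Q_{<j}\mid O,X_{<j},\Xi_{\le j})
\le\sum_{j=0}^rI(X_j;s_{I_j}\mid O_j,X_{j-1},\Xi_{\le j}),
\]
where $O_j$ lists the signs to the right of $I_j$ and $X_{-1}$ is empty. The inequality holds because, by locality, $(s_i,Q_{<j},O,X_{<j})$ is a function of $(s_{I_j},O_j,X_{j-1},\Xi_{\le j})$.

Fix $j$ and the block $I_{j+1}$, which fixes the random variable $X_j$. Let $J_1,\dots,J_a$ be the possible blocks $I_j$, from right to left. Let $e_t$ and $e_{t+1}$ be the right and left end cuts of $J_t$. Let $K_t$ consist of $\Xi_{\le j}$, the signs to the right of $e_t$, and $T_{j-1}$ on $e_0$ and $e_t$. By locality, $K_{t+1}$ determines $K_t$. When $I_j=J_t$, the $j$th term of the last sum is
\[
I\big(X_j;s_{J_t}\mid K_t,T_{j-1}(e_{t+1})\big)\le H(X_j\mid K_t)-H(X_j\mid K_{t+1}).
\]
These bounds telescope over $t$ to at most $H(X_j)\le3f^2c$. Hence the average of $D(\mathsf P\|\mathsf P')$ over all cells is at most $3(r+1)f^2c/a$. Together with~\eqref{eq:pinsker}, this gives $c\ge a/(24(r+1)f^2)$.\hfill$\square$

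\end{document}
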